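# The value of order in the compilation of product-formula Hamiltonian simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In order-agnostic compilation, the compiler may choose the order of the Pauli rotations in a product formula. We ask how many gates this freedom saves, and answer the question to leading order for worst-case and random targets on a square lattice. Every Clifford mapping gate set has a capacity $h$, measured in bits per gate. Up to $o(mQ)$, converting $m\ge Q$ terms on $Q$ qubits takes $2mQ/h$ gates in a prescribed order and $m(2Q-\log_2m)/h$ gates in the best order. The saving is therefore the fraction $\log_2m/(2Q)$, whatever the gate set. It vanishes for polynomially many terms, and lexicographic sorting collects all of it. A polynomial-time compiler approaches both optima to any fixed accuracy. The same construction shows that the hardest Clifford operators on the lattice cost $(2+o(1))Q^2/h$ gates. The saving is the same under all-to-all connectivity, while on a line we bound it only up to a constant factor.

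## 1 Introduction

Simulating quantum dynamics is a leading application of quantum computers, and its cost depends on how it is compiled to hardware. Product formulas approximate the evolution under a sum of $m$ Pauli strings by

$$\exp\Big(-i\tau\sum_j\alpha_jP_j\Big)\approx\prod_j\exp(-i\tau\alpha_jP_j).\tag{1}$$

When the strings have high weight, most gates are spent conjugating them to operators that the device can rotate about. Trenkwalder, Scerri, O'Brien and Dunjko [1] proposed to shorten these circuits by letting the compiler choose the order in Eq. (1). They formalized this as gate set conversion (GSC), proved a version of it NP-hard, and trained learning agents that roughly halve the cost of the usual CNOT ladder. Such an agent chooses both the order and the Clifford gates. This leaves a question: once the Clifford gates are optimal, what does the order contribute?

Earlier work on ordering has mainly concerned particular circuit constructions. Lexicographic order creates cancellations between ladders [2], and on special target sets other orders create asymptotically more [3]. Heuristics over more general circuits exist for parity networks [4] and for ordered and unordered Pauli networks [5]. Glos and Salehi [6] compress batches of Pauli strings using tables of small circuits, and prove a lower bound of $(m-3Q)/4$ CNOTs. For CNOT synthesis on regular coupling graphs, counting bounds are matched up to constant factors [7], and shallow Clifford circuits on square lattices are constructed in [8]. Constant-factor bounds cannot answer our question, since they leave room for the order to halve the cost.

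In this work, we show that on a square lattice the counting bound is attained with its leading constant. This determines the ratio of the ordered and order-agnostic optima, although we do not know the constant itself. The classical precedents are Lupanov's asymptotically optimal Boolean circuits [9] and Albrecht's theorem that the area of planar cellular circuits has a limiting constant [10]. Our main step turns any large family of short Clifford circuits into a synthesis method that loses almost none of the family's entropy. It uses hashing of block sources [11, 12] and needs no ancillas.

Sec. 2 defines the two costs and the capacity, and Sec. 3 states the main theorem. Sec. 4 gives the synthesis method, and Sec. 5 applies it and compares architectures. The counting arguments are in the appendices.

## 2 Gate set conversion on a lattice

The $Q=L^2$ qubits occupy an $L\times L$ lattice. The mapping gate set $M$ is any finite set of one- and two-qubit Clifford gates that generates the two-qubit Clifford group, such as the set $\{H,S,\mathrm{CNOT},\mathrm{SWAP}\}$ of [1]. Its gates may act on any site or edge, with edges oriented rightwards or downwards. The native set $N$ consists of all $Z_i$, and all $Z_iZ_j$ with $i,j$ adjacent.

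Signs can be absorbed into rotation angles. We therefore regard Pauli strings as vectors in $\mathbb F_2^{2Q}$, and Clifford operators as elements of $\mathrm{Sp}(2Q,2)$. Logarithms are binary, and implied constants may depend on $M$.

### 2.1 Ordered and order-agnostic conversion

**Definition 1.** A sequence of mapping gates $g_1,\dots,g_K$ *resolves* a list $(P_1,\dots,P_m)$ of distinct non-identity Pauli strings if there are times $0\le t_1\le\dots\le t_m\le K$ with $g_{t_j}\cdots g_1P_j\in N$ for all $j$. The least such $K$ is the *ordered cost* $K_{\rm ord}$ of the list. The *order-agnostic cost* $K_{\rm free}$ of a set is the minimum of $K_{\rm ord}$ over its orderings.

Thus $K_{\rm free}$ is the GSC optimum of [1]. We use three standard constructions, each computable in polynomial time.

* **(F1)** A Clifford gate on two qubits at distance $d$ costs $O(d)$ gates, by swapping. Hence permuting an $a\times a$ square costs $O(a^3)$.
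* **(F2)** A Clifford operator on any $w$ qubits of an $a\times a$ square costs $O(w^2+wa)$ gates inside that square. One moves the qubits onto a path, uses a linear-depth circuit [13], and moves them back.
* **(F3)** A ladder along a path covering its support maps a non-identity Pauli string to a single $Z$ with $O(Q)$ gates.

### 2.2 Capacity of a mapping gate set

**Definition 2.** Let $k_\ell=\lceil\ell^{7/2}\rceil$, and let $B_\ell$ be the number of Clifford operators realizable with at most $k_\ell$ gates on the $\ell\times\ell$ lattice. Put $h_\ell=(\log B_\ell)/k_\ell$. The *capacity* of $M$ is $h=\limsup_{\ell\to\infty}h_\ell$.

The length $k_\ell$ lies between the cost $O(\ell^3)$ of a permutation and the cost $\Theta(\ell^4)$ of a general Clifford operator. Appendix A shows that $h_\ell=\Theta(1)$, so $0<h<\infty$.

## 3 Gate complexity

**Theorem 1.** *Fix $M$ and $\varepsilon>0$. For all sufficiently large $L$ and all $Q\le m<4^Q$, the following hold.*

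*(a) Every list, respectively every set, of $m$ targets satisfies*

$$K_{\rm ord}\le\frac{2mQ}{h}+\varepsilon mQ,\qquad K_{\rm free}\le\frac{m(2Q-\log m)}{h}+\varepsilon mQ.$$

*Lexicographic order achieves the second bound. For fixed $\varepsilon$, both solutions can be found in deterministic polynomial time.*

*(b) All but a fraction $2^{-\varepsilon hmQ/2}$ of the lists, respectively sets, satisfy*

$$K_{\rm ord}\ge\frac{2mQ}{h}-\varepsilon mQ,\qquad K_{\rm free}\ge\frac{m(2Q-\log m)}{h}-\varepsilon mQ.$$

The proof rests on two claims. The first says that a gate accounts for at most $h$ bits of the targets, and the second that this rate can be reached. For distinct qubits $z_1,\dots,z_b,x_1,x_2,\dots$ and a binary matrix $A$, write

$$\mathrm{CZ}(A)=\prod_{i,j}\mathrm{CZ}(z_i,x_j)^{A_{ij}}.$$

**Claim 1.** *For $m\ge Q$ and $K=O(mQ)$, at most $2^{hK+o(mQ)}$ lists have $K_{\rm ord}\le K$.*

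**Claim 2.** *For every $\varepsilon>0$ there is an integer $b\ge1/\varepsilon$ such that the following holds for large $L$. If $z_1,\dots,z_b$ and all $x_j$ lie in the bottom $R\times L$ rectangle of the lattice, then every $\mathrm{CZ}(A)$ can be synthesized in polynomial time with at most $(1/h+\varepsilon)bRL+O_\varepsilon(L)$ gates.*

*Proof of Theorem 1.* Claim 1 is proved in Appendix A and Claim 2 in Sec. 4. Part (a) is derived from Claim 2 in Sec. 5.1.

For part (b), there are at least $((4^Q-1)/e)^m=2^{2mQ-O(m)}$ lists, and at least $((4^Q-1)/m)^m=2^{m(2Q-\log m)-O(m)}$ sets. A set with $K_{\rm free}\le K$ has an ordering with $K_{\rm ord}\le K$. Claim 1, applied at either threshold, bounds the exceptional fraction by $2^{-\varepsilon hmQ+o(mQ)}$. ∎

The capacity cancels when we compare the two costs.

**Corollary 1.** *For a uniformly random list of $m\ge Q$ targets, with probability $1-o(1)$,*

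$$\frac{K_{\rm free}}{K_{\rm ord}}=1-\frac{\log m}{2Q}+o(1).$$

*If $\log m=o(Q)$, then with probability $1-o(1)$ the costs of all $m!$ orderings agree up to a factor $1+o(1)$.*

*Proof.* Let $\varepsilon\to0$ slowly in Theorem 1. For the second statement, part (a) bounds the worst ordering from above, and part (b) bounds the best ordering from below. ∎

## 4 Synthesis by hashing

The definition of $h$ supplies many short circuits, but says nothing about what they do. We must make them encode a prescribed matrix while running each only once, since undoing them one by one would double the cost. Fix a large $\ell$ and set

$$n=\ell^2,\qquad k=k_\ell,\qquad q=\lceil\ell^{1.4}\rceil,\qquad b=\lceil\ell^{2.7}\rceil,\qquad c=q^2.$$

Distances between distributions are in total variation.

### 4.1 Selecting a circuit

**Claim 3.** *There are multiples $\lambda_1,\dots,\lambda_{2n}\in[0,2n]$ of $q$, with sum $\lambda\ge h_\ell k-O(nq)$, and a randomized rule with the following properties.*

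1. *Given $W\in\mathbb F_2^{2n\times2n}$ and strings $y_u\in\mathbb F_2^{\lambda_u}$, it either fails or returns a Clifford operator $G$ of cost at most $k$ on the $\ell\times\ell$ lattice, such that row $u$ of $GW$ begins with $y_u$ for every $u$.*
2. *If the inputs are independent and uniform, the outcome ($GW$ or failure) is within $\delta=n2^{-q/2}$ of a uniform matrix.*

*Proof.* Arrange the $B_\ell$ available matrices as the leaves of a tree whose nodes at depth $u$ record the first $u$ rows. Prune it from the bottom up. At depth $u-1$, first round each node's number of children down to a power of two. Then keep only the nodes whose exponent is the one, among the $2n+1$ possibilities, that accounts for the most leaves. All surviving nodes at depth $u$ have equally many leaves, so this step loses at most a factor $4n+2$.

The result is a family $\mathcal G$ in which every node at depth $u-1$ has exactly $2^{\eta_u}$ children, where

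$$\sum_u\eta_u\ge h_\ell k-2n\log(4n+2).$$

Set $\lambda_u=q\max\{0,\lfloor\eta_u/q\rfloor-1\}$. Then $\lambda_u\ge\eta_u-2q$, which gives the bound on $\lambda$. Moreover, either $\lambda_u=0$ or $\lambda_u\le\eta_u-q$. The rule returns a uniform element of $\mathcal G$ with the required property, and fails if there is none.

To analyze it, draw $G\in\mathcal G$ and $W$ independently and uniformly. Let $\phi_u$ be the first $\lambda_u$ entries of row $u$ of $GW$. The leftover hash lemma [11] states that if $v$ is uniform on $2^\eta$ vectors and $f$ is an independent uniform linear map to $\mathbb F_2^r$, then $(f,f(v))$ is within $\frac12 2^{(r-\eta)/2}$ of uniform.

Given the earlier rows of $G$, row $u$ is uniform on $2^{\eta_u}$ vectors and independent of $W$. Also, $\phi_1,\dots,\phi_{u-1}$ are functions of $W$ and those earlier rows. Hence replacing $\phi_u$ by a fresh uniform string changes the law of $(W,\phi_1,\dots,\phi_u)$ by at most $\frac12 2^{-q/2}$. Doing this for $u=2n,\dots,1$ shows that $(W,\phi)$ is within $\delta$ of uniform.

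On input $(W,\phi)$, the rule samples $G$ from its conditional law. It then never fails, and $GW$ is exactly uniform because $G$ is invertible and independent of $W$. Replacing this input by a uniform one changes the outcome by at most $\delta$. ∎

### 4.2 Random blocks

**Claim 4.** *Let $z_1,\dots,z_b,x_1,\dots,x_c$ be distinct qubits of a $4q\times4q$ square. For uniform $A\in\mathbb F_2^{b\times c}$, the shortest circuit for $\mathrm{CZ}(A)$ inside the square has expected length at most $(1+O(\ell^{-0.1}))\,bc/h_\ell$.*

After a permutation, undone at the end, we may assume that some $\ell\times\ell$ subsquare contains no $z_i$ or $x_j$. We call it the *register*, and assume nothing about its state. Let $\sigma_u$ be the single-qubit Pauli operator on the register that anticommutes with exactly those vectors whose $u$-th coordinate is 1.

The lengths $\lambda_u$ may be very unequal. The algorithm therefore lets the rows of $A$ advance at different speeds, and serves together those that have reached the same level.

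> **Algorithm 1: Block synthesis**
>
> **Input** A matrix $A\in\mathbb F_2^{b\times c}$. Set $E=A$ and give every row level 0.
>
> **Output** A circuit for $\mathrm{CZ}(A)$. If a selection fails, discard the circuit and use (F2).
>
> **Procedure** For $p=0,q,\dots,c-q$, perform the following *stage*.
>
> 1. Draw $W$ uniformly. For each $j\le\min(2n,c-p)$, apply the Pauli string in column $j$ of $W$ to the register, controlled by $x_{p+j}$. Call the resulting operator $J$.
> 2. While some row has level $p$, perform a *round*:
>    * Assign distinct rows of level $p$ to as many indices $u$ with $\lambda_u>0$ as possible.
>    * Let $y_u$ be entries $p+1,\dots,p+\lambda_u$ of the assigned row of $E$. Use fresh random bits for missing rows or entries.
>    * Select $G$ by Claim 3, apply it to the register, and replace $W$ by $GW$.
>    * For each row $i$ assigned to an index $u$, apply $\sigma_u$ controlled by $z_i$. Add $W_{uj}$ to $E_{i,p+j}$ for all $j\le\min(2n,c-p)$, and raise the level of row $i$ by $\lambda_u$.
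> 3. Let $U$ be the product of this stage's selected operators. Apply $(UJ)^{-1}$, synthesized by (F2).
>
> Finally, use (F2) to undo the remaining operator on the $z_i$ and the register.

*Proof of Claim 4.* We check the output, the failure probability and the length.

*Output.* Suppose a stage has $t$ rounds. Let $U_a=G_a\cdots G_1$ be the product of its first $a$ selections, and let $\Gamma_a$ be the product of the $z$-controlled gates in round $a$. The stage implements

$$(U_tJ)^{-1}\Gamma_tG_t\cdots\Gamma_1G_1J=J^{-1}(U_t^{-1}\Gamma_tU_t)\cdots(U_1^{-1}\Gamma_1U_1)J.$$

Each bracket is a product of Pauli operators $U_a^{-1}\sigma_uU_a$ controlled by qubits $z_i$. Conjugation by $J$ multiplies such a gate by $\mathrm{CZ}(z_i,x_{p+j})$ exactly when its Pauli operator anticommutes with column $j$ of the stage's initial $W$. This happens exactly when $W_{uj}=1$ after round $a$. So the CZ gates produced are precisely those recorded by the additions to $E$.

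Each row of $E$ vanishes up to its level, and all levels end at $c$ or above. Thus $E$ ends at zero, and the additions sum to $A$. The CZ gates commute with the $z$-controlled Pauli operators. The stages together therefore implement $\mathrm{CZ}(A)$ times a Clifford operator on the $z_i$ and the register, which the last step removes.

*Failure.* No entry of $A$ beyond a row's level has influenced an earlier choice. Hence in each round the $y_u$ are uniform and independent of the past. The number of rounds in a stage is at most $b$, and is fixed before $W$ is drawn. By Claim 3 and induction, the outcome after $a$ rounds is within $a\delta$ of a uniform matrix. There are $q$ stages, so the failure probability is at most $qb\delta$. The fallback costs $O(q^4)$ and adds $o(1)$ to the expectation.

*Length.* By (F1), a round costs $k+O(nq)$. A round that fills all indices with $\lambda_u>0$ raises the sum of the levels by $\lambda$, so there are at most $b(c+2n)/\lambda$ such rounds. Each stage has at most one other round, which together with steps 1 and 3 costs $O(n^2)$. The last step costs $O(b^2)$ and the permutations cost $O(q^3)$. The total is at most

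$$b(c+2n)\,\frac{k+O(nq)}{h_\ell k-O(nq)}+O(qn^2+b^2+q^3).$$

Each of $nq/k$, $n/c$, $qn^2/(bc)$, $b/c$ and $q^3/(bc)$ is $O(\ell^{-0.1})$. ∎

### 4.3 Arbitrary matrices

To pass to the worst case, we add the same random matrix to every block. The correction has bounded rank and is cheap.

*Proof of Claim 2.* Choose $\ell$ large, with $h_\ell$ close to $h$. Increasing $R$ to at least $q$ changes the bound by $O_\varepsilon(L)$. By adding zero columns, we may assume that every qubit of the rectangle is a $z_i$ or an $x_j$.

Cut the rectangle into $q\times q$ cells, allowing sides in $[q,2q)$ along the bottom and right borders. Order the cells in a snake starting at the top left. At cost $O_\varepsilon(L)$, move the $z_i$ to the first $b$ sites of the first cell. Call a cell *regular* if it is $q\times q$ and is not the first. There are $O(L)$ other cells.

For a matrix $A_0\in\mathbb F_2^{b\times c}$, let $A^*$ have a copy of $A_0$ on each regular cell and zeros elsewhere. Then

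$$\mathrm{CZ}(A)=\mathrm{CZ}(A+A^*)\,\mathrm{CZ}(A^*).$$

For the first factor, carry the $z_i$ through the cells by exchanging them with the first $b$ sites of each next cell. This costs $O(bq)$ per cell. At each visit, the $z_i$ and the original qubits of the current cell lie in two adjacent cells, hence in a $4q\times4q$ square. Apply a shortest circuit in this square for the current block of $A+A^*$. Afterwards, undo the exchanges. The cells that are not regular cost $O_\varepsilon(L)$ in total.

For the second factor, follow a snake through the regular cells and add each cell sitewise to the next with CNOTs. This costs $O(q^3)$ per cell. The last cell now holds the sitewise parity of all regular cells. Apply $\mathrm{CZ}(A_0)$ between it and the $z_i$, at cost $O_\varepsilon(L)$. Then undo the CNOTs and the initial move.

If $A_0$ is uniform, then each regular block of $A+A^*$ is uniform. By Claim 4 and linearity of expectation, some $A_0$ gives total length at most

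$$\frac{RL}{c}\Big((1+O(\ell^{-0.1}))\frac{bc}{h_\ell}+O(q^3)\Big)+O_\varepsilon(L)\le\Big(\frac1h+\varepsilon\Big)bRL+O_\varepsilon(L).$$

Since $\ell$ is a constant, we can tabulate all shortest circuits in the square and try every $A_0$. ∎

## 5 Results

### 5.1 Shortest solution

We now prove Theorem 1(a). As in [6], the targets are compressed in batches onto a few qubits. As in the simultaneous conversion of [1], the compression is not undone, and all remaining targets are conjugated by it. Take $b$ from Claim 2.

> **Algorithm 2: Batch conversion**
>
> **Input** At most $b$ targets that agree outside the bottom $R\times L$ rectangle. Let $V$ be the span of their restrictions to the rectangle.
>
> **Output** A sequence that resolves them in the given order, and whose product acts only on the rectangle.
>
> **Procedure**
>
> 1. Choose qubits $z_1,\dots,z_b$ in the rectangle such that restriction to them is injective on $V$. Call its other qubits $x_j$.
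> 2. Apply a Clifford operator on the $z_i$ after which the $X$-part $\xi(v)\in\mathbb F_2^b$ on these qubits determines $v\in V$.
> 3. Write the $Z$-part of $v\in V$ on the $x_j$ as $\xi(v)A$, and apply $\mathrm{CZ}(A)$. Apply a Hadamard gate to every $x_j$, then compute and apply a second $\mathrm{CZ}(A)$ in the same way.
> 4. If the common part outside the rectangle is nontrivial, reduce it to one qubit by a ladder outside the rectangle.
> 5. Map each target in turn to a native operator and back. Then undo step 4.

Step 1 is possible because $\dim V\le b$. For step 2, a uniform Clifford operator gives a fixed nonzero vector zero $X$-part with probability $(2^b-1)/(4^b-1)<2^{-b}$. By a union bound a suitable operator exists, and it is found by a search of constant size.

The operator $\mathrm{CZ}(A)$ preserves all $X$-parts and adds $\xi(v)A$ to the $Z$-part on the $x_j$. Step 3 therefore clears these qubits. After step 4 each target has weight at most $b+1$. By Claim 2, (F2) and (F3), a batch costs at most

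$$2(1/h+\varepsilon)bRL+O(Q)+O_\varepsilon(L).\tag{2}$$

For a prescribed order, take $R=L$ and use $\lceil m/b\rceil$ consecutive batches. Since $b\ge1/\varepsilon$, the total is $2mQ/h+O(\varepsilon mQ)$ for large $L$.

For the order-agnostic problem, number the qubits row by row, sort the targets lexicographically, and set

$$L-R=\max\Big\{0,\Big\lfloor\frac{\log m}{2L}\Big\rfloor-1\Big\}.$$

Targets that agree outside the rectangle form consecutive classes, and Algorithm 2 preserves these classes. Their number is at most $\max\{1,m4^{-L}\}=o(m)$, so $m/b+o(m)$ batches suffice. Since $2RL\le2Q-\log m+4L$, Eq. (2) gives a total of $m(2Q-\log m)/h+O(\varepsilon mQ)$. Rescaling $\varepsilon$ completes the proof. ∎

### 5.2 Comparison of architectures

We compare the lattice with full connectivity and with the line used in [1]. The proofs are in Appendix B.

**Theorem 2.** *Let $M=\{H,S,\mathrm{CNOT},\mathrm{SWAP}\}$, and draw a uniform list of $m\ge Q$ targets. The following hold with probability $1-o(1)$.*

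*(a) If gates may act on every ordered pair of qubits, then*

$$K_{\rm ord}=\frac{2mQ+o(mQ)}{\log Q},\qquad K_{\rm free}=\frac{m(2Q-\log m)+o(mQ)}{\log Q}.$$

*(b) On a line, with one orientation per edge as in [1], and for $\log m=o(Q)$,*

$$0.564\,mQ\le K_{\rm free}\le K_{\rm ord}\le1.751\,mQ.$$

Thus full connectivity gives the same ratio as Corollary 1. On the line, the upper bound is the cost of one ladder per target. So for large random instances, no choice of order and gates gets below 32% of the ladder cost.

### 5.3 Generalization to Clifford operators

Let $D(Q)$ be the largest number of gates needed for a Clifford operator on the lattice.

**Corollary 2.** *We have $D(Q)=(2+o(1))Q^2/h$, and almost all Clifford operators need $(1-o(1))D(Q)$ gates. Moreover, $h_\ell\to h$.*

*Proof.* By [13, Theorem 1], every Clifford operator is a product of two CZ circuits, two lower unitriangular CNOT circuits, a qubit permutation and $O(Q)$ single-qubit gates. The last two cost $O(Q^{3/2})$.

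Split the qubits, numbered row by row, into consecutive groups of $b$. Each of the four circuits factors into operators inside a group and, for each group, one operator between it and the later qubits. The latter is some $\mathrm{CZ}(A)$, conjugated in the CNOT case by Hadamard gates on the later qubits. For group $i=0,1,\dots$, Claim 2 applies with $RL\le Q-ib+L$. Summing gives $Q^2/(2h)+O(\varepsilon Q^2)$ gates per circuit, so $D(Q)\le(2+o(1))Q^2/h$.

Conversely, cutting a circuit into pieces of length $k_L$ shows that

$$\#\{\text{Clifford operators of cost at most }K\}\le2^{h_L(K+k_L)}.\tag{3}$$

Since $|\mathrm{Sp}(2Q,2)|\ge2^{2Q^2}$, $k_L=o(Q^2)$ and $h_L\le h+o(1)$, the lower bounds follow. Taking $K=D(Q)$ in Eq. (3) gives $\liminf h_L\ge h$. ∎

## 6 Discussion

On a square lattice, the cost of random targets is, to leading order, their information content divided by the capacity of the gate set. Discarding the order removes $\log m!$ bits, and saves the corresponding number of gates up to $o(mQ)$. A substantial gain from ordering polynomially many terms must therefore come from structure in the Hamiltonian. Our results do not limit such gains for local or molecular models.

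The compiler's tables are far too large for practical use, and we have not determined $h$ for any gate set. We also leave open whether Corollary 1 holds on a line. Our construction needs $c$ qubits within distance $O(\sqrt c)$ of the register, and on a line the routing would exceed the length of the selected circuits.

## A Counting solutions

We write a solution as a word of gates and $m$ *marks*. The $j$-th mark is placed at time $t_j$ and names the native operator to which $P_j$ has been mapped. Two words are *equivalent* if they differ by exchanges of neighboring letters with disjoint supports. Equivalent words define the same Clifford operator and the same target set.

**Claim 5.** *On a graph with $Q$ vertices and maximum degree $\Delta$, the words with at most $K$ letters form at most $2^Q\,O(\Delta)^K$ classes.*

*Proof.* Put each letter in the earliest possible layer [14]. Choose an anchor qubit in its support which, beyond the first layer, is also used by the preceding layer. Record the first layer's anchors with $Q$ bits. Then go through the letters, layer by layer and in order of anchor. For each, record which of the $O(\Delta)$ letters at that anchor it is, and which of its qubits are anchors in the next layer. This determines the class. ∎

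Claim 5 gives $h_\ell=O(1)$. By (F2), $D(Q)=O(Q^2)$, so Eq. (3), which uses only Definition 2, gives $h_\ell=\Omega(1)$.

For Claim 1 it is not enough to count the operators realized by segments of a solution, since a segment can resolve targets and still multiply to the identity. We record its marks on additional qubits.

*Proof of Claim 1.* Put $k=k_{2L}$ and $w=\lceil k/Q\rceil=\Theta(L^{3/2})$. Give gates weight 1 and marks weight $w$. Cut the word greedily into segments of weight at most $k$. There are at most $(K+mw)/(k-w)+1$ segments, each with at most $Q$ marks.

Place the lattice in a corner of the $2L\times2L$ lattice, and fix qubits $a_1,\dots,a_Q$ outside it. Within a segment, replace the $j$-th mark by its native operator controlled by $a_j$. This costs $O(L)\le w$ gates, so the segment becomes a circuit of at most $k$ gates. It implements

$$U\,\Lambda_{a_t}(p_t)\cdots\Lambda_{a_1}(p_1).$$

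Here $U$ is the product of the segment's original gates, $p_1,\dots,p_t$ are its targets as they stand when it begins, and $\Lambda_a(p)$ is $p$ controlled by $a$.

Restrict the images of Pauli strings under this operator to the corner. For strings on the corner, we obtain their images under $U$. For $X_{a_j}$ we obtain $Up_j\ne0$ if $j\le t$, and zero otherwise. The operator thus determines $U$, $t$ and all $p_j$. The sequence of these operators, padded with identities, determines the list. The logarithm of the number of lists is therefore at most

$$h_{2L}\,k\Big(\frac{K+mw}{k-w}+1\Big)\le hK+o(mQ),$$

because $h_{2L}\le h+o(1)$, $w=o(Q)$ and $k=O(Q^{7/4})=o(mQ)$. ∎

## B Further architectures

### B.1 Full connectivity

*Proof of Theorem 2(a).* A list is determined by the class of its word together with the sequence of native operators named by its marks. For $K=O(mQ/\log Q)$, Claim 5 bounds the logarithm of the number of lists by

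$$Q+(K+m)(\log Q+O(1))+O(m\log Q)=K\log Q+o(mQ).$$

The lower bounds follow as in Theorem 1(b).

For the upper bounds we use the classical method of tabulating parities. Let $b=\lfloor Q/\log^2Q\rfloor$ and $s=\lfloor\log b-\log\log b\rfloor$. Conjugating the $z_i$ by Hadamard gates turns $\mathrm{CZ}(A)$ into the addition of a parity of the $x_j$ to each $z_i$. Split the $x_j$ into groups of $s$. Cyclic Gray codes display all nonzero parities of a group, and restore it, with $O(2^s)=o(b)$ CNOTs. Each $z_i$ needs at most one further CNOT per group. A matrix with $w$ columns thus costs at most $(bw+o(bQ))/\log Q$.

Run Algorithm 2 with this $b$, using ladders in step 5. Apart from the two operators $\mathrm{CZ}(A)$, a batch costs $O(b^2+Q)=o(bQ/\log Q)$. For a prescribed order, replace the rectangle by all qubits. For the sorted order, omit the first $\max\{0,\lfloor\frac12\log m\rfloor-b\}$ qubits, which leaves $o(m/b)$ incomplete batches. Summing gives both bounds. ∎

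### B.2 The line

*Proof of Theorem 2(b).* Each site and each edge carries two gates and one mark. Give gates weight $t$ and marks weight $\mu$, and put $a=2t+\mu$. The Cartier–Foata identity [14] states that the generating series of the classes is $1/f_Q$, where $f_Q$ sums the product of the negated weights over all sets of letters with pairwise disjoint supports. Here

$$f_0=1,\qquad f_1=1-a,\qquad f_j=(1-a)f_{j-1}-af_{j-2}.$$

For $0\le a\le3-2\sqrt2$, the roots $\rho_\pm$ of $\rho^2-(1-a)\rho+a$ are nonnegative, and $f_Q=\sum_{i=0}^Q\rho_+^i\rho_-^{Q-i}>0$. Scale all weights by a common variable. By Pringsheim's theorem, a series with nonnegative coefficients is singular at its radius of convergence, so ours converges at $a=3-2\sqrt2$. There $f_Q=(Q+1)(\sqrt2-1)^Q$.

Take this $a$ and $\mu=1/Q$. At most $t^{-K}Q^m2^{O(Q)}$ sets have $K_{\rm free}\le K$, and $1/t\to6+4\sqrt2$. There are $2^{2mQ-o(mQ)}$ sets, and $2/\log(6+4\sqrt2)>0.564$. This proves the lower bound.

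For the upper bound, apply a ladder to each target in turn without undoing it. Changing an $X$ to $Z$ takes one gate, and changing a $Y$ takes two. At most $Q-1$ CNOT and SWAP gates then leave a single $Z$. Given the earlier targets, the current image of the next one is within $o(1)$ of a uniform string. Its cost is thus at most $(7/4+o(1))Q$ with probability $1-o(1)$, and always at most $3Q$. Markov's inequality, applied to the number of exceptional targets, completes the proof. ∎
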